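# How Far Can Interpolated Distillation Be Extended? A Dichotomy for Detached Intermediate Teachers

Claude

*Autonomous unpublished manuscript*

## Abstract

Temporally Adaptive Interpolated Distillation (TAID) trains a student on a detached interpolation of the teacher and the student itself. Its authors prove non-collapse in a regression proxy and suggest trying other divergences and interpolations. We determine which such extensions admit a non-collapse guarantee for every student architecture under gradient flow. We cover analytic $f$-divergences with $f''>0$, interpolations that reweight the student by an analytic increasing function of the teacher–student ratio, and vocabularies of at least five tokens.

At a fixed interpolation weight, the update descends an objective for exactly three explicit families of rules. In these families, a student that starts near the teacher stays near it. For every other rule and every full-support teacher on two or more contexts, a suitably initialized one-hidden-layer network travels from any imperfect predictions to arbitrarily near any others, including collapsed ones. With logit interpolation and the Jensen–Shannon, Hellinger or skew KL divergence, even a linear student can cycle forever under all schedules in a prescribed compact subinterval of $(0,1)$. TAID belongs to one of the three families. We give it a sharp bound for nondecreasing schedules below $1$, and an example of collapse when the schedule reaches $1$.

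## 1 Introduction

**An intermediate teacher makes the target depend on the student.** Standard knowledge distillation fits a student to a fixed distribution (Hinton et al., 2015). TAID (Shing et al., 2025) mixes the logits of the two models, detaches the result, and minimizes the Kullback–Leibler (KL) divergence from this target. The student's errors thus enter its own training signal. Shing et al. show that this feedback causes no collapse in a least-squares proxy with a sufficiently strong teacher.

**The divergence and the interpolation look like independent choices.** Their conclusion lists other distance measures and non-linear interpolations as future work. Many candidates are available for both (Wen et al., 2023; Agarwal et al., 2024; Ko et al., 2024; Shin et al., 2025). Any combination seems reasonable, since each update moves the student toward a target that leans toward the teacher.

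**Only a few combinations admit a guarantee.** We study the softmax update itself, with no proxy. A detached update need not be the gradient of any function. We find exactly when it is, and show that otherwise training can take the student anywhere.

Our contributions, under the assumptions of Sections 2 and 3, are the following:

- We classify the divergence–interpolation pairs that descend an objective (Theorem 4.1). With TAID's interpolation, only nonnegative combinations of forward and reverse KL do so.
- For every other pair, we construct networks that start arbitrarily close to the teacher and later come arbitrarily close to collapse (Theorem 4.2).
- We bound the effect of the schedule on TAID, with an optimal factor, and show that the guarantee can fail when the schedule reaches $1$ (Theorem 4.3).
- For common variants of TAID, we show that linear students can approximate arbitrary dynamics, simultaneously over a compact range of interpolation weights in $(0,1)$ (Theorem 4.4).

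## 2 Preliminaries

**Problem setting.** The vocabulary has $V\ge5$ tokens, and $\Delta$ is the set of distributions on it with full support. There are $n$ contexts, with positive weights $w_i$ summing to one. A teacher is a point $P=(p_1,\dots,p_n)\in\Delta^n$. A student is a smooth map $\theta\mapsto Q_\theta=(q_{1,\theta},\dots,q_{n,\theta})\in\Delta^n$.

**Student models.** A *linear student* has logits $A_i\theta+b_i$, with fixed $A_i$ and $b_i$. A *one-hidden-layer network* has logits
$$z_i=U\tanh(as+c_i).$$
Here $s\in\mathbb R$ is an embedding shared by all contexts, such as that of a start token. The vector $c_i$ embeds context $i$, and the vector $a$ and matrix $U$ are weights. All of $s,a,U,c_1,\dots,c_n$ are trained.

**Divergences.** Let $f$ be real analytic on $(0,\infty)$, with $f(1)=0$ and $f''>0$. Write
$$D_f(r\|q)=\sum_yq_yf(r_y/q_y),\qquad \chi(u)=u^2f''(u).$$
The function $\chi$ determines the divergence. The *$\alpha$-divergence* has $\chi(u)=u^\alpha$. Up to scale, $\alpha=0,\frac12,1,2$ give reverse KL, squared Hellinger, forward KL and Pearson's divergence.

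## 3 Proposed framework

### 3.1 Detached interpolation rules

**Definition 3.1 (Rule).** A rule is a pair $(f,m)$, where $m:(0,\infty)\to(0,\infty)$ is real analytic, $m'>0$ and $m(1)=1$. Its intermediate teacher is
$$r_y=\frac{q_y\,m(p_y/q_y)}{Z},\qquad Z=\sum_yq_y\,m(p_y/q_y).$$
Training follows the flow, in time $\tau$,
$$\dot\theta=-\sum_iw_i\nabla_\theta D_f(r_i\|q_{i,\theta}),\tag{1}$$
where $r_i$ is computed from the current student and held constant in the differentiation.

The main examples are the *power means*
$$m_t(\rho)=(1-t+t\rho^\beta)^{1/\beta},\qquad 0<t<1,$$
with $m_t(\rho)=\rho^t$ for $\beta=0$. The case $\beta=1$ mixes probabilities, and $\beta=0$ mixes logits. TAID is forward KL with $\beta=0$. A *schedule* makes $t$ a function of $\tau$. The rule is fixed unless a schedule is mentioned.

### 3.2 Matched rules

**Definition 3.2 (Matched rule).** A rule is *matched* if at least one of the following holds:

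- **(A)** $m$ is affine.
- **(B)** $\chi$ is constant, so the divergence is a multiple of reverse KL.
- **(C)** For some $\alpha\ne0$, $a\ge0$, $b>0$ and $c_0,c_1\in\mathbb R$,
$$\chi(u)=a+bu^\alpha,\qquad m(\rho)-\rho m'(\rho)=c_0+c_1m(\rho)^\alpha.$$

A power mean satisfies
$$m_t-\rho m_t'=(1-t)m_t^{1-\beta}.\tag{2}$$
Distinct powers are linearly independent. So for $\beta\ne1$, the power mean is matched exactly with the nonnegative combinations of reverse KL and the $(1-\beta)$-divergence.

## 4 Theoretical analysis

Formal statements and proofs are in Appendix A.

**Theorem 4.1 (Classification, informally).** *The update (1) is gradient flow on a function $\Phi$ of the predictions, the same function for all students, if and only if the rule is matched.*

The lack of an objective does not in itself imply bad behavior. Here, however, it removes every restriction on where the student can go.

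**Theorem 4.2 (Dichotomy, informally).** *Fix any teacher on at least two contexts.*

- *Under a matched rule, every student that starts close enough to the teacher stays close. The required closeness does not depend on the architecture.*
- *Under an unmatched rule, for any predictions $Q_0\ne P$ and $Q_1$, some one-hidden-layer network starts at $Q_0$ and comes as close to $Q_1$ as prescribed.*

For example, $Q_1$ may put almost all its mass on the teacher's least likely token. The width and initialization depend on the instance. The visit occurs at a finite time, and we do not claim that the network stays there.

The mechanism is easiest to see for forward KL. At one context, the update is $1/Z$ times the descent direction of a divergence. The student therefore trades error between two contexts at a rate set by their normalizers. For an unmatched interpolation, these rates can vary so that a sequence of favorable trades increases both errors.

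A schedule can have a similar effect even on a matched rule. For TAID, $\Phi=\Phi_t$ is the average Rényi divergence of order $t$, namely the average over contexts of $\frac1{t-1}\log\sum_yp_y^tq_y^{1-t}$.

**Theorem 4.3 (Effect of the schedule, informally).** *For any student, along a nondecreasing TAID schedule from $t_0>0$ to $t<1$, the objective grows by at most the factor*
$$\frac{t(1-t_0)}{t_0(1-t)}.$$
*This factor is optimal. For every prescribed smooth schedule from $t_0\in(0,1)$ to $1$, there is an example with two contexts, one of them rare, in which a nearly perfect student ends nearly collapsed.*

This concerns the softmax update, so it does not contradict the regression theorem of Shing et al. It shows how far a guarantee of that kind extends to arbitrary architectures.

Finally, unmatched rules can fail without any nonlinearity in the student's logits.

**Theorem 4.4 (Linear students, informally).** *Take a power mean with $\beta\le0$ and an unmatched divergence with $|uf'(u)-f(u)|\le C(1+u)$. Fix a compact interval $I\subset(0,1)$. Up to a constant rescaling of time, the training field of a linear student can approximate any $C^1$ vector field $F(t,\theta)$, uniformly for $t\in I$ and $\theta$ in a ball. In particular, one two-parameter student cycles forever under all schedules with values in $I$.*

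## 5 Related works

**Intermediate distributions.** Shin et al. (2025) combine power-mean mixtures with general divergences and show that perfect optimization recovers the teacher. Xu et al. (2026) use scheduled logit interpolation, including schedules that end below $1$. Our results concern trajectories when the mixture is detached. They do not apply to methods that differentiate through the mixture.

**Known objectives.** The link between geometric mixtures and Rényi or $\alpha$-divergence minimization is classical (Minka, 2005; Li & Turner, 2016). So is the description of power means as divergence barycenters (Amari, 2007; van Erven & Harremoës, 2014). The objective for TAID and identity (7) below follow from that work, and we do not claim them as new. Our contributions are the converse classification and the constructions.

**Updates that are not gradients.** The closest precedent is in temporal-difference learning. Tsitsiklis & Van Roy (1997) construct a divergent spiral model. Ollivier (2018) shows that reversible chains give gradient descent, and Brandfonbrener & Bruna (2020) generalize the spiral to irreversible environments. We borrow the idea of shaping a model along a bad path. Shen et al. (2026) illustrate limit cycles of stop-gradient fields and study convergence for flow-map objectives. Our results give an exact boundary for interpolated distillation and identify the reachable predictions beyond it.

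**Mathematical tools.** The alternative between a potential and unrestricted reachability goes back to Carathéodory (1909). Our approximation argument adapts the differentiation technique of Leshno et al. (1993) to positive weights and a continuum of interpolation parameters. Andrade et al. (2021) prove a universality result of similar form for learning in games.

## 6 Application to existing objectives

**Which combinations are matched.** Table 1 applies Theorem 4.1. For a skew parameter $\lambda\in(0,1)$, put $\bar u=\lambda u+1-\lambda$. Generalized Jensen–Shannon (JS), skew KL and skew reverse KL have, respectively,
$$\chi(u)=\frac{\lambda(1-\lambda)u}{\bar u},\qquad \frac{(1-\lambda)^2u}{\bar u^2},\qquad \frac{\lambda^2u^2}{\bar u^2}.$$
These functions are bounded and nonconstant, so only family (A) is available to them.

**Table 1: Whether the detached update descends an objective.**

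| Interpolation | KL | Reverse KL | Hellinger | Pearson | JS, skew KL, skew reverse KL |
|---|---|---|---|---|---|
| Probabilities ($\beta=1$) | yes | yes | yes | yes | yes |
| Square roots ($\beta=1/2$) | no | yes | yes | no | no |
| Logits ($\beta=0$) | **yes (TAID)** | yes | no | no | no |
| Harmonic ($\beta=-1$) | no | yes | no | yes | no |

The growth condition of Theorem 4.4 holds for KL and Hellinger. It also holds for the last column, where $(uf'-f)'=\chi(u)/u$ is bounded.

**Keeping forward KL.** For $\alpha=1$, the equation in (C) is linear. Its positive increasing solutions with $m(1)=1$ are
$$m(\rho)=1-\lambda+\lambda\rho^{\,c},\qquad 0<\lambda\le1,\quad c>0.$$
These are all the interpolations matched with TAID's loss.

**Repairing an unmatched rule.** At fixed $m$, it suffices to omit the division by $Z$. The update then descends $D_{\tilde f}(p\|q)$, where
$$\tilde f''(\rho)=\frac{\chi(m(\rho))\,m'(\rho)}{\rho\,m(\rho)}>0.$$
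Indeed, the derivatives of the two losses in $q_y$ differ by a constant independent of $y$.

## 7 Conclusion

Among the rules of Definition 3.1, an architecture-independent non-collapse guarantee exists exactly for the matched ones. TAID's choice of forward KL with logit interpolation is matched, and changing either ingredient alone can destroy the guarantee. Its schedule weakens the guarantee by a sharp factor that diverges at $t=1$. Our negative results are worst-case constructions. How often these effects arise from ordinary initializations remains open.

## Appendix A: Theoretical analysis of detached interpolation

### A.1 Analysis model

**The update as a one-form.** Put $\psi(u)=uf'(u)-f(u)$, so that $u\psi'(u)=\chi(u)>0$. Let $u_y=r_y/q_y$. With $r$ held fixed, the derivative of $D_f(r\|q)$ in $q_y$ is $-\psi(u_y)$. Define
$$\omega_p=\sum_y\psi(u_y)\,dq_y\quad\text{on }\Delta,\qquad \Omega=\sum_iw_i\,\omega_{p_i}\quad\text{on }\Delta^n.$$
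Then (1) becomes
$$\dot\theta_j=\Omega(\partial Q_\theta/\partial\theta_j),\qquad\text{so that}\qquad \Omega(\dot Q)=\|\dot\theta\|^2.\tag{3}$$
Since $\psi$ and $m$ are strictly increasing, at every $q\ne p$ we have
$$\omega_p(p-q)=\sum_y\big[\psi(u_y)-\psi(1/Z)\big](p_y-q_y)>0.\tag{4}$$

Let $h(\rho)=m(\rho)-\rho m'(\rho)$, and abbreviate $h_y=h(p_y/q_y)$ and $\chi_y=\chi(u_y)$. The coefficient $\psi(u_y)$ depends only on $q_y$ and $Z$. Therefore
$$dZ=\sum_yh_y\,dq_y,\qquad d\omega_p=-\frac1Z\,dZ\wedge\sum_y\chi_y\,dq_y.\tag{5}$$
In particular, with $e_y$ the standard basis vectors,
$$-Z\,d\omega_p(e_2-e_1,e_3-e_1)=(h_2-h_1)(\chi_3-\chi_1)-(h_3-h_1)(\chi_2-\chi_1).\tag{6}$$

**Positive paths.** A piecewise smooth path $\gamma$ on a compact interval is *positive* if $\Omega(\dot\gamma)>0$, one-sided derivatives included. Under a schedule, we use the form $\Omega_{t(\tau)}$ at time $\tau$.

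A positive path can be uniformly approximated by smooth positive paths with the same starting point. To do so, extend its velocity by constants, convolve with a narrow smooth probability density, and integrate. Each new velocity is an average of nearby old ones, so positivity follows from uniform continuity of $\Omega$ near the path.

**Published results used.**

- *Chow–Rashevskii* (Agrachev & Sachkov, 2004, Chapter 5). Suppose that the smooth sections of a distribution on a connected manifold, together with their Lie brackets, span every tangent space. Then any two points are joined by a finite concatenation of integral curves of sections.
- *Density of ridge functions* (Pinkus, 1999, Section 4). The functions $\tanh(as+c)$ span a dense subspace of $C^1[0,1]$.
- *Müntz* (Borwein & Erdélyi, 1995, Chapter 4). If $E$ is a set of positive integers with $\sum_{N\in E}1/N=\infty$, then $\{t^N:N\in E\}$ spans a dense subspace of $C(I)$ for each compact interval $I\subset(0,1)$.

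### A.2 Formal theoretical statements

**Theorem A.1.** *The following are equivalent.*

1. *The rule is matched.*
2. *The form $\omega_p$ is exact for every $p\in\Delta$.*
3. *For some $p\in\Delta$, $d\omega_p$ vanishes on a nonempty open set.*

For a matched rule, define $\Phi$ by $\Omega=-d\Phi$ and $\Phi(P)=0$.

Let $\mathcal R(Q_0)$ be the closure in $\Delta^n$ of the predictions visited under (1), over all students with initial predictions $Q_0$. Define $\mathcal R_{\rm net}(Q_0)$ in the same way using only one-hidden-layer networks.

**Theorem A.2.** *Let $n\ge2$ and $Q_0\ne P$.*

*(a) For a matched rule, $\mathcal R(Q_0)\subseteq\{\Phi\le\Phi(Q_0)\}$. This sublevel set is compact for $Q_0$ near $P$, and shrinks to $P$ as $Q_0\to P$. Whenever it is compact, it equals both $\mathcal R(Q_0)$ and $\mathcal R_{\rm net}(Q_0)$.*

*(b) For an unmatched rule, $\mathcal R_{\rm net}(Q_0)=\Delta^n$. For power means, this remains true under any prescribed continuous schedule with $0<t(0)<1$.*

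**Theorem A.3.** *(a) Use a power mean with $\beta\ne1$ and the $(1-\beta)$-divergence, and write $\Phi_t$ for its objective. For every student and every nondecreasing, piecewise $C^1$ schedule in $(0,1)$, with $t_0=t(0)$ and $t=t(\tau)$,*
$$\Phi_{t_0}(Q(\tau))\le\Phi_t(Q(\tau))\le\frac{t(1-t_0)}{t_0(1-t)}\,\Phi_{t_0}(Q(0)).$$
*For TAID, the factor in the second inequality cannot be reduced.*

*(b) Fix a smooth schedule $t:[0,T]\to(0,1]$ with $t(0)<1=t(T)$. Fix $p\in\Delta$, a token $y$ and $0<\delta<1/2$. There are weights on two contexts, both with teacher $p$, and a one-parameter student with the following behavior under TAID. At both contexts, it starts within total variation $\delta$ of $p$ and gives $y$ probability at least $1-\delta$ at time $T$. Plain KL distillation of the same student keeps the average KL divergence at most $-\log(1-\delta)$.*

**Theorem A.4.** *Use a power mean with $\beta\le0$ and an unmatched divergence with $|\psi(u)|\le C(1+u)$. Let $I\subset(0,1)$ be a compact interval, $\mathcal B\subset\mathbb R^d$ a closed ball, $F:\mathbb R\times\mathbb R^d\to\mathbb R^d$ a $C^1$ map, and $\eta>0$.*

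*There are finitely many weighted contexts, a teacher, a linear student with training field $X(t,\theta)$, and a constant $c>0$ such that*
$$\sup_{t\in I}\|cX(t,\cdot)-F(t,\cdot)\|_{C^1(\mathcal B)}<\eta.$$

To obtain the cycling example, take $d=2$, a disc of radius $2$, $\eta=1/4$, and
$$F(t,\theta)=(1-\|\theta\|^2)\theta+(-\theta_2,\theta_1).$$
On the annulus $1/2\le\|\theta\|\le3/2$, the tangential component of $F$ is at least $1/2$. Its radial component is $3/8$ on the inner circle and $-15/8$ on the outer one. So under every piecewise continuous schedule in $I$, trajectories that start in the annulus stay there and rotate at a rate bounded below.

Such cycling requires a capacity gap. If a linear student represents the teacher at $\theta^*$, then
$$\frac d{d\tau}\frac{\|\theta-\theta^*\|^2}{2}=-\sum_iw_i\operatorname{Cov}_{q_i}\!\Big(\psi(r_i/q_i),\ \log(p_i/q_i)\Big).$$
Both arguments increase with the ratio $p_i/q_i$, so this derivative is negative unless $Q=P$.

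### A.3 Proofs

#### Proof of Theorem A.1

*1 implies 2.* On $\Delta$ we have $\sum_ydq_y=0$. In case (A), $h$ is constant, so $dZ=0$. In case (B), the second factor of the wedge product in (5) vanishes. In case (C), both factors are multiples of $\sum_ym(p_y/q_y)^\alpha dq_y$. Thus $d\omega_p=0$, and $\omega_p$ is exact because $\Delta$ is convex.

*2 implies 3.* Exact forms are closed.

*3 implies 1.* By analyticity, $d\omega_p=0$ on all of $\Delta$. Suppose that neither (A) nor (B) holds. Since $h'=-\rho m''$, the function $h$ is nonconstant. Hence $h_1-h_2$ and $h_4-h_5$ are nonzero analytic functions on $\Delta$. Choose a point where neither vanishes.

Freeze all coordinates except $q_3,q_4,q_5$. The derivative of $Z$ along $e_4-e_5$ is $h_4-h_5\ne0$. So $\rho=p_3/q_3$ and $Z$ are local coordinates on this two-dimensional slice. On it, $h_1,h_2$ are constant and $\chi_1,\chi_2$ depend only on $Z$. Solving (6) for $\chi_3$ gives smooth functions $A,B$ with
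$$\chi\big(m(\rho)/Z\big)=A(Z)+B(Z)h(\rho)$$
on an open rectangle.

Put $x=\log m(\rho)$, $\sigma=\log Z$ and $k(x)=\chi(e^x)$. Differentiating in $x$ shows that $k'(x-\sigma)$ is a function of $x$ times a function of $\sigma$. Since $k$ is analytic and nonconstant, we may shrink the rectangle so that this product never vanishes. Applying $\partial_x\partial_\sigma$ to its log absolute value gives $(\log|k'|)''=0$.

Thus $k'(x)=ce^{\alpha x}$ with $c\ne0$, first on an interval and then everywhere by analyticity. The case $\alpha=0$ contradicts $k>0$. Hence $\chi(u)=a+bu^\alpha$ with $b\ne0$, and positivity forces $a\ge0$ and $b>0$.

Finally, fix $Z$ in the rectangle. We have $B(Z)\ne0$, because the left side above varies with $\rho$. So $h=c_0+c_1m^\alpha$ on an interval, and hence everywhere. This is (C). ∎

#### Proof of Theorem A.2

We first show that networks can follow positive paths.

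**Lemma A.5.** *The endpoint of a positive path from $Q_0$ belongs to $\mathcal R_{\rm net}(Q_0)$. For a power mean, a path that is positive at $t_0\in(0,1)$ has this property under any prescribed continuous schedule starting at $t_0$.*

*Proof.* We may assume that $\gamma:[0,1]\to\Delta^n$ is smooth. Approximate each coordinate of $\log\gamma_i(\sigma)$ in $C^1$ by a combination of units $\tanh(\bar a_j\sigma+c_{ij})$.

At contexts other than $i$, give these units very large offsets. They then contribute constants, up to an arbitrarily small $C^1$ error. Add $V$ more units with $\bar a_j=0$ and with output weights equal to large multiples of $e_1,\dots,e_V$. Choose their offsets so that the predictions at $\sigma=0$ equal $Q_0$ exactly.

The logits $U\tanh(\bar a\sigma+c_i)$ now define a path $\tilde\gamma$ from $Q_0$ that is as close to $\gamma$ in $C^1$ as we wish. In particular, we may take it to be positive.

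Initialize the network at $s=0$ and $a=L\bar a$, with $L$ large. Use the coordinates $\sigma=Ls$ and $\bar a=a/L$, and the time $\tau'=L^2\tau$. Write $g_\bullet=\Omega(\partial Q/\partial\bullet)$. These functions of the new coordinates do not depend on $L$, and (3) becomes
$$\frac{d\sigma}{d\tau'}=g_\sigma,\qquad \frac{d\bar a}{d\tau'}=L^{-4}g_{\bar a},\qquad \frac{dU}{d\tau'}=L^{-2}g_U,\qquad \frac{dc_i}{d\tau'}=L^{-2}g_{c_i}.$$
In the limit $L\to\infty$, only $\sigma$ moves. Its speed is $\Omega(\tilde\gamma'(\sigma))>0$, so it reaches $1$ in finite time. Continuous dependence of solutions on parameters proves the claim.

Under a schedule, $t(\tau'/L^2)\to t_0$ uniformly on bounded intervals, so the limit is the same. ∎

*Part (a).* By (3), $\dot\Phi=-\|\dot\theta\|^2$, which gives the inclusion. By (4), $\Phi$ has positive derivative along every ray leaving $P$, except at $P$ itself. If $\Phi(Q_0)$ is below the minimum of $\Phi$ on a small sphere around $P$, the sublevel set therefore lies inside that sphere. This proves compactness and shrinking.

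Now suppose that the sublevel set is compact. Each ray from $P$ meets each level in $(0,\Phi(Q_0)]$ exactly once, transversally. So the pair (direction, level) smoothly parametrizes the sublevel set minus $P$.

Given $Q_1$ with $0<\Phi(Q_1)<\Phi(Q_0)$, move the direction from that of $Q_0$ to that of $Q_1$ while lowering the level at a constant rate. This path is positive. Such points $Q_1$ are dense in the sublevel set, so Lemma A.5 gives equality.

*Part (b).* For $i=1,2$, let
$$O_i=\{q:d\omega_{p_i}\ne0\text{ at }q\},\qquad W_i=\Delta\setminus\{p_i\}.$$
By Theorem A.1, $O_i$ is open and dense. By (5), $O_i\subseteq W_i$. Define the open dense set
$$G=\big[(O_1\times W_2)\cup(W_1\times O_2)\big]\times\Delta^{n-2}.$$

This set is connected. Indeed, fix $(o_1,o_2)\in O_1\times O_2$. From a point of $O_1\times W_2$, move the second coordinate within the connected set $W_2$ to $o_2$, and then the first within $W_1$ to $o_1$. The other case is symmetric.

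By (4), $\ker\Omega$ is a smooth distribution of codimension one on $G$. Consider a point whose first two coordinates lie in $O_1\times W_2$. Choose $\xi,\xi'$ tangent to the first factor with $d\omega_{p_1}(\xi,\xi')\ne0$. Choose $\zeta$ tangent to the second factor with $\Omega(\zeta)=1$. The vectors
$$Y=\xi-\Omega(\xi)\zeta,\qquad Y'=\xi'-\Omega(\xi')\zeta$$
lie in $\ker\Omega$. Extend them to sections. At the chosen point,
$$\Omega([Y,Y'])=-d\Omega(Y,Y')=-w_1\,d\omega_{p_1}(\xi,\xi')\ne0.$$
The same argument applies on $W_1\times O_2$. By Chow–Rashevskii, any two points of $G$ are joined by integral curves of finitely many fields in $\ker\Omega$.

Add $\epsilon(P-Q)$ to each of these fields and follow them for the same durations. For small $\epsilon>0$, the resulting path exists in $G$ and is positive by (4). Its endpoint tends to the original endpoint as $\epsilon\to0$.

It remains to enter $G$. Short segments from $Q_0$ in directions near $P-Q_0$ are positive. Their endpoints fill an open set, which meets $G$. Thus the endpoints of positive paths from $Q_0$ are dense in $\Delta^n$, and Lemma A.5 completes the proof. ∎

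#### Proof of Theorem A.3

*Part (a).* Put $\alpha=1-\beta$. At one context, define
$$B_t=\frac{1-Z^\beta}{\alpha\beta}\quad(\beta\ne0),\qquad B_t=-\log Z\quad(\beta=0).$$
Up to a constant, $\psi(u)=u^\alpha/\alpha$. By (2) and (5),
$$\omega_p=\frac{Z^{-\alpha}\,dZ}{\alpha(1-t)}=-\frac{dB_t}{1-t}.$$
So $\Phi_t$ is the average of $B_t/(1-t)$ over contexts.

For any $\nu\in\Delta$, direct substitution gives the barycenter identity
$$(1-t)D_f(\nu\|q)+tD_f(\nu\|p)=B_t+Z^\beta D_f(\nu\|r).\tag{7}$$
For $\beta\neq0$, this uses $D_f(\nu\|q)=(1-\sum_y\nu_y^\alpha q_y^\beta)/(\alpha\beta)$.

Thus $B_t$ is a minimum of affine functions of $t$. It is concave, with $B_0=B_1=0$. Consequently $B_t/(1-t)$ is nondecreasing, which is the first inequality, and $B_t/t$ is nonincreasing. Neither a parameter update nor an increase of $t$ can therefore raise $\frac{1-t}{t}\Phi_t$. This is the second inequality.

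For sharpness, take a constant student approaching the teacher conditioned on a nonempty proper set $A$ of tokens. Under TAID, its objective tends to $\frac t{1-t}\log(1/p(A))$. The ratio of these values at $t$ and $t_0$ is the stated factor.

*Part (b).* Put $t_0=t(0)$ and $q^s=(1-s)p+se_y$. Let $E_t(s)$ be the one-context TAID objective at $q^s$, with $E_1(s)=\mathrm{KL}(p\|q^s)$. By (4), $E_t'(s)>0$ for $0<s<1$. The function $E_{t_0}$ is bounded, because $Z\to p_y^{t_0}>0$ as $s\to1$. In contrast, $E_1(s)\to\infty$.

Give the contexts weights $1-w$ and $w$. Choose first $w>0$ and then $\epsilon\in(0,\delta/2)$ so small that
$$w\sup_sE_{t_0}(s)<(1-w)\big[E_{t_0}(\delta)-E_{t_0}(\delta/2)\big],\qquad wE_1(1-\epsilon)>E_1(1-\delta/2).$$
Represent the predictions $(q^{s_1},q^{s_2})$ by $(s_1,s_2)$, and consider three stages:
$$(\delta,\delta)\to(\delta/2,\,1-\epsilon)\to(\delta/4,\,1-\epsilon)\to(1-\delta/2,\,1-\delta/2).$$

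1. In the first stage, make each $E_{t_0}(s_i)$ affine in the path parameter. By the choice of $w$, this stage is positive at $t_0$. By compactness, it is positive for all $t$ near $t_0$.
2. In the second, decrease $s_1$ at a constant rate. By (4), this stage is positive for every $t\in(0,1]$.
3. In the third, make each $E_1(s_i)$ affine. By the choice of $\epsilon$, this stage is positive at $t=1$, and hence for all $t$ near $1$.

Run the first stage in a short initial time interval, the third in a short final interval, and the second in between. After smoothing, we obtain a path $\gamma$ on $[0,T]$ with $W(\tau)=\Omega_{t(\tau)}(\dot\gamma)>0$ and with the required initial and final predictions.

Put $\theta(\tau)=\int_0^\tau\sqrt W$. Define the student by $Q_{\theta(\tau)}=\gamma(\tau)$, and extend it smoothly to $\theta\in\mathbb R$. Then
$$\Omega_{t(\tau)}(dQ_\theta/d\theta)=W/\sqrt W=\dot\theta,$$
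so $\theta(\tau)$ is the TAID trajectory.

Finally, plain KL distillation never increases its loss. That loss starts at $\mathrm{KL}(p\|q^\delta)\le-\log(1-\delta)$. ∎

#### Proof of Theorem A.4

Write $\omega_{p,t}$ to show the dependence on $t$. Given a finite signed measure $\mu$ on $I$, a bar denotes integration in $t$ against $\mu$. All closures below refer to uniform convergence on $I$ times compact sets, together with first derivatives in the variables other than $t$.

The first lemma shows that different values of $t$ cannot cancel each other's curl.

**Lemma A.6.** *If $\mu\ne0$, then $d\bar\omega_p\not\equiv0$ for some $p$.*

*Proof.* Suppose otherwise. Let $\phi(x)=(1+\beta x)^{1/\beta}$, or $e^x$ if $\beta=0$. For $x$ near zero, $m_t(\phi(x))=\phi(tx)$. Define
$$H(x)=\phi(x)^{1-\beta}-1,\qquad K(x)=\chi(\phi(x))-\chi(1).$$

Take $q_2=q_3=\delta$, $p_2=\delta\phi(x)$ and $p_3=\delta\phi(x')$. Spread the remaining mass of each distribution uniformly over the other tokens. As $\delta\to0$, we have $p_1/q_1\to1$ and $Z\to1$, uniformly in $t$. By (2) and (6),
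$$\int(1-t)\big[H(tx)K(tx')-H(tx')K(tx)\big]\,d\mu(t)=0$$
for all $x,x'$ near zero.

For $i\ge1$, we have $H^{(i)}(0)=\prod_{l=1}^i(1-l\beta)>0$. Put
$$c_i=\frac{K^{(i)}(0)}{H^{(i)}(0)},\qquad M_N=\int(1-t)t^N\,d\mu(t).$$
Differentiating $i$ times in $x$ and $j$ times in $x'$ gives
$$(c_j-c_i)M_{i+j}=0\qquad(i,j\ge1).$$

If all $c_i$ were equal, $K$ would be a multiple of $H$. Then $\chi(u)=a+bu^{1-\beta}$, and the rule would be matched. So $c_l\ne c_{l+1}$ for some $l$.

Every $c_j$ differs from at least one of these two numbers. Hence $M_{l+j}=0$ or $M_{l+j+1}=0$ for every $j\ge1$. The indices of the vanishing moments therefore have a divergent sum of reciprocals. By Müntz's theorem, $(1-t)\mu=0$, so $\mu=0$, a contradiction. ∎

The second lemma deals with the requirement that context weights be positive.

**Lemma A.7.** *Let $\mathcal G$ be a set of smooth functions on $I\times\mathbb R$. Suppose that for every $\mu\ne0$ and $k\ge0$ there are $g\in\mathcal G$ and $b\in\mathbb R$ with $\bar g^{(k)}(b)<0$. Then the closed convex cone generated by the functions $g(t,as+b)$, with $g\in\mathcal G$, $a>0$ and $b\in\mathbb R$, contains $\varphi(t)s^k$ for all $\varphi\in C(I)$ and $k\ge0$.*

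*Proof.* Use induction on $k$. By the induction hypothesis, we may subtract from $g(t,as+b)$ its Taylor terms of degree below $k$ in $s$ and remain in the cone. Divide by $a^k$ and let $a\to0$. This puts $\partial_s^kg(t,b)\,s^k$ in the cone.

The functions $\varphi$ for which $\varphi(t)s^k$ lies in the cone thus form a closed convex cone in $C(I)$ that contains every $\partial_s^kg(\cdot,b)$. If it were proper, the Hahn–Banach and Riesz theorems would give a nonzero measure that is nonnegative on it. The hypothesis excludes this. ∎

Identify vector fields on $\mathbb R^d$ with one-forms. Let $\mathcal C$ be the closed convex cone generated by the pullbacks of $\omega_{p,t}$ under the maps $\theta\mapsto\operatorname{softmax}(A\theta+b)$, over all $p,A,b$. A finite positive combination of these pullbacks is a positive multiple of the training field of a linear student. It therefore suffices to show that $\mathcal C$ contains all fields that are polynomial in $(t,\theta)$.

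*Step 1: bounds on the update.* In logit coordinates, $\omega_{p,t}$ has coefficients
$$v_y=q_y\Big(\psi(u_y)-\sum_jq_j\psi(u_j)\Big).$$
Since $q_y|\psi(u_y)|\le C(q_y+r_y)$, we have $\|v\|_1\le4C$.

Moreover, $v\to0$ as $q$ tends to a vertex $e_j$. Indeed, the power mean inequality gives $q_ym_t(p_y/q_y)\le p_y^tq_y^{1-t}\to0$ for $y\ne j$, while $Z\to m_t(p_j)>0$. Thus $r\to e_j$, and the claim follows from the formula for $v$.

*Step 2: $\mathcal C$ contains all smooth gradient fields.* Let $\mathcal G$ consist of the functions
$$g(t,s)=\langle\xi,\,v_{p,t}(b+s\xi)\rangle,$$
over all $p\in\Delta$ and $b,\xi\in\mathbb R^V$. We check the hypothesis of Lemma A.7.

Given $\mu\ne0$, Lemma A.6 provides $p,b$ with $\bar v_p(b)\ne0$. Choose $\xi$ with distinct coordinates and $\bar g(0)<0$. This handles $k=0$. Both ends of the line approach vertices, so Step 1 and dominated convergence give $\bar g(s)\to0$ as $s\to\pm\infty$.

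Suppose that $\bar g^{(k)}\ge0$ everywhere for some $k\ge1$. Every forward difference of $\bar g$ of order $k-1$ is then nondecreasing and tends to zero at both ends, so it vanishes. Letting the step tend to zero gives $\bar g^{(k-1)}\equiv0$. Then $\bar g$ is a polynomial vanishing at infinity, contradicting $\bar g(0)<0$.

For a linear function $\ell$ of $\theta$, $a>0$ and $b'\in\mathbb R$, the form $g(t,a\ell+b')\,d\ell$ is $1/a$ times a generator of $\mathcal C$. Lemma A.7 therefore gives $\varphi(t)\ell^k\,d\ell\in\mathcal C$. Powers of linear functions span the polynomials. By polynomial approximation, $\mathcal C$ contains $d_\theta J$ for every smooth function $J(t,\theta)$.

*Step 3: isolating the curl.* Restrict $\omega_{p,t}$ to an affine plane of logits with coordinates $(s,s')$. Write the restriction and its curl as
$$G_1\,ds+G_2\,ds',\qquad \kappa=\partial_sG_2-\partial_{s'}G_1,$$
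suppressing the argument $t$. For affine functions $\ell,\ell'$ of $\theta$, the cone $\mathcal C$ contains
$$G_1(\ell,\epsilon\ell')\,d\ell+\epsilon\,G_2(\ell,\epsilon\ell')\,d\ell'.$$
By Step 2, we may subtract the gradient field $G_1(\ell,0)\,d\ell$. Divide by $|\epsilon|$ and let $\epsilon\to0$ from either side. This gives
$$\pm\big[\ell'\,\partial_{s'}G_1(\ell,0)\,d\ell+G_2(\ell,0)\,d\ell'\big]\in\mathcal C.$$
Put $N(s)=\int_0^s\partial_{s'}G_1(x,0)\,dx$ and $\Psi(s)=G_2(s,0)-N(s)$. Subtracting the gradient field $\pm d(N(\ell)\ell')$ yields
$$\pm\Psi(\ell)\,d\ell'\in\mathcal C,\qquad \Psi'(s)=\kappa(s,0).\tag{8}$$

*Step 4: all fields.* Let $\mathcal G$ now consist of the functions $\pm\Psi$, over all teachers and all parametrized planes. Fix $\mu\ne0$. By Lemma A.6, some teacher and plane have $\bar\kappa\not\equiv0$.

The function $\bar\kappa$ is not a polynomial. To see this, take a smooth compactly supported test function $\zeta$ on $\mathbb R^2$. Since $\bar G_1$ and $\bar G_2$ are bounded, integration by parts gives
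$$\int\bar\kappa(Rx)\,\zeta(x)\,dx=O(1/R).$$
For a nonzero polynomial of degree $D\ge0$ and a suitable $\zeta$, this integral would instead be asymptotic to a nonzero multiple of $R^D$.

It follows by polarization that, for every $j\ge0$, some directional derivative of $\bar\kappa$ of order $j$ is nonzero at some point. Translate and rotate the coordinates of the plane so that this point is the origin and this direction is the $s$-axis. Then $\bar\Psi^{(j+1)}(0)\ne0$. The case $j=0$ also gives $\bar\Psi\not\equiv0$. Both signs are available, so the hypothesis of Lemma A.7 holds for every $k$.

By that lemma and (8), $\mathcal C$ contains $\varphi(t)\ell^k\,d\theta_j$ for every $\varphi\in C(I)$, linear $\ell$, degree $k$ and coordinate $j$. Sums of these include all polynomial fields. Approximating $F$ in $C^1$ by a polynomial field completes the proof. ∎
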